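# Posterior Consistency of Bayesian Inverse Regression with Many Unobserved Covariates: A Sharp Threshold and an Optimal Transport Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian inverse regression, a response function learnt at $n$ sites is used to reconstruct $d$-dimensional covariates at $N$ other sites, with $m$ responses per site. Existing consistency theory treats $N=1$. We study the joint posterior of all $N$ covariates, for exponential family responses, any Gaussian process prior of full support, and a class of covariate priors that includes independent and Markov priors. Its worst-case error has exact order
$$\min\left\{1,\ m^{-1/2}+\left(\frac{N}{nm}\right)^{1/(d+2)}\right\}.$$
Thus, as $n$ and then $m$ tend to infinity, it is consistent for all covariate sequences if and only if $N=o(nm)$. Beyond this threshold, under independent priors, the reconstructions solve an optimal transport problem that carries the truth towards the prior. For Gaussian responses, the data-dependent prior of Chatterjee and Bhattacharya, with a small positive floor, crosses the threshold: it is consistent whenever $N=o(nm^{3/2})$.

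## 1 Introduction

Inverse regression models a response as a function of a covariate and then infers covariates from responses. In palaeoclimate reconstruction, species counts and climates are recorded at modern sites. A sediment core supplies counts for many past dates, and the object of interest is the whole history of past climates (Haslett et al., 2006; Parnell et al., 2015).

Asymptotic theory has addressed one covariate at a time. Chatterjee and Bhattacharya (2017) observed that consistency is impossible with a single response per site. Chatterjee and Bhattacharya (2020) allowed $m$ responses at each of $n$ sites and constructed a data-dependent prior for one left-out covariate. They proved posterior consistency as $n\to\infty$ and then $m\to\infty$. This leaves open whether a whole history is reconstructed consistently.

The two questions differ because the unlabelled responses also update the response function. If the true covariates do not resemble a draw from their prior, the posterior can reduce the discrepancy by distorting that function.

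That such feedback can do harm is well known. It is related to the incidental parameter problem of Neyman and Scott (1948) and to degradation by unlabelled data (Cozman et al., 2003). It motivates the cut posteriors of Liu et al. (2009) and Plummer (2015), whose parametric asymptotics are given by Pompe et al. (2021). The results of Berk (1966) and Shalizi (2009) suggest that the posterior should minimize a Kullback–Leibler rate. To our knowledge, however, the size and form of the resulting error in nonparametric inverse regression have not been determined.

We obtain three results.

- **The exact rate.** Theorem 1 gives matching upper and lower bounds on the worst-case error. The constants do not depend on the Gaussian process, so no choice of kernel helps.
- **The limit beyond the threshold.** Theorem 2 identifies the limit as the solution of an entropy-transport problem in the sense of Liero et al. (2018). The limit is correct only if the prior equals the true distribution of the covariates. In the basic case, when $N\gg nm$, the posterior applies the map of Brenier (1991) from that distribution to the prior. Rigollet and Weed (2018) found a different connection between mixture likelihoods and transport.
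- **A prior that does better.** Theorem 3 shows that the construction of Chatterjee and Bhattacharya (2020) succeeds in a range where every prior covered by Theorem 1 fails.

Section 2 describes the model, and Section 3 reduces the posterior to a variational problem. Section 4 introduces the covariate priors. The three theorems are proved in Sections 5, 6 and 7. Section 8 gives a solvable example and lets $m$ grow with $n$, and Section 9 concludes. The Gaussian process estimates are in the Appendix.

## 2 Preliminaries and general setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with unit volume. Responses lie in $\mathbb R^p$ and have densities
$$f_u(y)=\exp\{\langle u,y\rangle-\Lambda(u)\},\qquad u\in\mathbb R^p,$$
with respect to a fixed probability measure. The observed covariates $x_1,x_2,\ldots$ are independent with density $g$. The unobserved covariates $z_1,z_2,\ldots\in\mathcal X$ are deterministic. Given the covariates, we observe independently
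$$y_{ij}\sim f_{\eta_0(x_i)},\qquad w_{kj}\sim f_{\eta_0(z_k)},\qquad i\le n,\ k\le N,\ j\le m.$$

**Assumption 1.** $\Lambda$ is finite on $\mathbb R^p$ with positive definite Hessian. With $\Lambda^*(y)=\sup_u\log f_u(y)$, the moment $E_u\Lambda^*(y)^2$ is locally bounded in $u$.

**Assumption 2.** $g$ is continuous and positive on $\mathcal X$, and $\eta_0:\mathcal X\to\mathbb R^p$ is bi-Lipschitz onto its image.

**Assumption 3.** The prior $\Pi$ for $\eta$ is a Gaussian measure with full support in $C(\mathcal X,\mathbb R^p)$.

Except in Section 8.2, $m\ge1$ is fixed while $n\to\infty$ and $N/n\to\kappa\in(0,\infty)$. Any limit in $m$ is taken afterwards, and $\kappa$ may depend on $m$. Put
$$\sigma=m^{-1/2},\qquad \lambda_n=\frac N{nm},\qquad\lambda=\frac\kappa m .$$

The positive constants $c,C$ may change from line to line. They depend only on $\mathcal X$, the family $f$, $g$, $\eta_0$ and the prior constants $A$ and $c_0$ introduced below. They never depend on $m$, $\kappa$, $\Pi$ or $(z_k)$. The constant $C_R$ may also depend on $R$.

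Let $D(v,u)=\Lambda(u)-\Lambda(v)-\langle\nabla\Lambda(v),u-v\rangle$ be the Kullback–Leibler divergence $\mathrm{KL}(f_v\|f_u)$. For $v\in\eta_0(\mathcal X)$ and $s=|u-v|$, Taylor's theorem and convexity give
$$D(v,u)\ge c\min(s^2,s),\qquad D(v,u)\le C_Rs^2\quad\text{if }s\le R.\tag{2.1}$$
For $z\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$, the set $\{x\in\mathcal X:|x-z|\le r\}$ has volume between $cr^d$ and $Cr^d$.

### 2.1 Examples of the model

Assumption 1 covers:

(i) Bernoulli and multinomial responses with logit link, where $m$ is the number of individuals counted;

(ii) independent Poisson counts with log link;

(iii) Gaussian responses $N(\eta(x),I_p)$.

Assumption 3 holds if the coordinates of $\eta$ are independent Matérn or squared exponential processes.

### 2.2 The joint posterior

Define the likelihood ratios
$$R_n(\eta)=\prod_{i,j}\frac{f_{\eta(x_i)}(y_{ij})}{f_{\eta_0(x_i)}(y_{ij})},\qquad K_k(u)=\prod_j\frac{f_u(w_{kj})}{f_{\eta_0(z_k)}(w_{kj})}.$$
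Let $\tilde x_k$ be the random quantity standing for $z_k$. If $\tilde x=(\tilde x_1,\ldots,\tilde x_N)$ has prior density $q_N$, the joint posterior is
$$\Pi_n(d\eta,d\tilde x)\propto R_n(\eta)\,q_N(\tilde x)\prod_{k}K_k(\eta(\tilde x_k))\,d\tilde x\,\Pi(d\eta).\tag{2.2}$$
We measure the error by $\Delta=N^{-1}\sum_k|\tilde x_k-z_k|$.

Let $\bar w_k$ be the mean response at site $k$, and put
$$\delta_k=|\bar w_k-\nabla\Lambda(\eta_0(z_k))|,\qquad T_k=1+|\bar w_k|+\Lambda^*(\bar w_k).$$
Then $E\delta_k^2\le C\sigma^2$ and, by convexity, $ET_k^2\le C$. With $v=\eta_0(z_k)$,
$$\left|m^{-1}\log K_k(u)+D(v,u)\right|\le\delta_k|u-v|,\qquad\log K_k(u)\le CmT_k.\tag{2.3}$$
On $\{|u|\le R\}$, both $|\log K_k|$ and the Lipschitz constant of $\log K_k$ are at most $C_RmT_k$.

## 3 A variational description of the posterior

By varying $\eta$ one can give $\eta(\tilde x_k)$ almost any distribution, a fact used for density estimation by Kundu and Dunson (2014). The functions favoured by the posterior need not converge to a continuous function, so we pass to Young measures.

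A *plan* is a probability measure on $\mathcal X\times\mathbb R^p$ whose first marginal is uniform. Let $\Gamma$ be the Polish space of plans under weak convergence. A function $\eta$ defines the plan $\gamma_\eta$, the law of $(x,\eta(x))$ for uniform $x$. Write $\gamma_0=\gamma_{\eta_0}$ and
$$h(x,u)=g(x)D(\eta_0(x),u),\qquad h(\gamma)=\int h\,d\gamma.$$
Thus $mh(\gamma_\eta)$ is Shalizi's divergence rate for the training data. We call $h(\gamma)$ the cost of $\gamma$. It vanishes only at $\gamma_0$, and by (2.1) its sublevel sets are compact.

Call a sequence of Borel functions $G_n:\Gamma\to\mathbb R$ *regular* if $\limsup_n\sup G_n<\infty$, $\liminf_nG_n(\gamma_0)>-\infty$, and
$$G_n(\gamma_n)-G_n(\gamma)\to0\quad\text{whenever }\gamma_n\to\gamma.$$
The last condition implies that, for each $\epsilon>0$, every $\gamma$ has a neighbourhood on which the oscillation of $G_n$ is eventually below $\epsilon$.

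The following version of Laplace's method is proved in the Appendix.

**Lemma 3.1.** *Under Assumptions 1–3, almost surely, the following hold for every regular sequence.*

*(a) We have*
$$\frac1n\log\int R_n(\eta)e^{nG_n(\gamma_\eta)}\,\Pi(d\eta)=\sup_{\gamma\in\Gamma}\{G_n(\gamma)-mh(\gamma)\}+o(1).\tag{3.1}$$

*(b) Suppose also that $G_n\to G$ pointwise, with $G$ continuous. Then the set $\mathcal M$ of maximizers of $G-mh$ is nonempty and compact. Under the law proportional to $R_ne^{nG_n}\Pi$, the distance from $\gamma_\eta$ to $\mathcal M$ tends to zero in probability.*

## 4 Prior for the unobserved covariates

**Assumption 4.** The density $q_N$ is positive and does not depend on $\eta$ or the data. For some $A$ independent of $N$, $\log q_N$ is $A$-Lipschitz in each $\tilde x_k$.

### 4.1 Illustrations

Assumption 4 holds for:

(i) independent draws from a positive Lipschitz density $\pi$, such as the uniform density;

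(ii) Markov chains with positive Lipschitz initial and transition densities, such as a Gaussian random walk restricted to $\mathcal X$;

(iii) any mixture of priors with a common $A$, and hence hierarchical versions of (i) and (ii).

### 4.2 Some properties of the marginal likelihood

For $|t|\le1$, define
$$M_t(\gamma)=\int e^{tN\Delta}q_N(\tilde x)\prod_kK_k(u_k)\,\gamma(d\tilde x_k,du_k).$$
Then
$$\int e^{tN\Delta}d\Pi_n=\frac{\int R_n(\eta)M_t(\gamma_\eta)\,\Pi(d\eta)}{\int R_n(\eta)M_0(\gamma_\eta)\,\Pi(d\eta)}.\tag{4.1}$$

After division by $M_t(\gamma)$, the integrand defines a probability law. Its $k$-th marginal has the form
$$P_k(dx,du)\propto a_k(x)K_k(u)\,\gamma(dx,du).\tag{4.2}$$
Here $\log a_k$ is $(A+1)$-Lipschitz, since integration against a positive measure preserves this property. We scale $a_k$ so that $\beta\le a_k\le1$, where $\beta=e^{-(A+1)\operatorname{diam}\mathcal X}$.

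Put $e_t(\gamma)=N^{-1}\sum_k\int|x-z_k|\,dP_k$. Jensen's inequality gives
$$\log M_t(\gamma)-\log M_0(\gamma)\le tNe_t(\gamma).\tag{4.3}$$

**Lemma 4.1.** *Almost surely, $n^{-1}\log M_t$ is a regular sequence for each $|t|\le1$.*

*Proof.* The two boundedness conditions follow from the bounds on $K_k$ and the strong law.

Let $\gamma_n\to\gamma$, and replace $\gamma$ by $\gamma_n$ in $M_t$ one coordinate at a time. The $k$-th replacement changes the logarithm by
$$\log\frac{\int a(x)K_k(u)\,d\gamma_n}{\int a(x)K_k(u)\,d\gamma},$$
where $\beta\le a\le1$ and $\log a$ is $(A+1)$-Lipschitz. By tightness, this is bounded in absolute value by a fixed multiple of $T_k$.

For indices with $T_k\le T$, the functions $aK_k$ are uniformly bounded and equicontinuous, and the denominators are bounded below. Weak convergence is uniform over such a family, so these terms tend to zero uniformly. The other indices are controlled by
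$$\limsup_N N^{-1}\sum_kT_k1\{T_k>T\}\le C/T.$$
Let $T\to\infty$. ∎

For $\sigma\le r\le1$, call $\gamma$ *$r$-local* if, for every $z\in\mathcal X$,
$$\gamma\{(x,u):|x-z|\le r,\ |u-\eta_0(z)|\le Cr\}\ge cr^d,\tag{L1}$$
$$|x-z|\le C(r+|u-\eta_0(z)|)\quad\text{for all }(x,u)\in\operatorname{supp}\gamma.\tag{L2}$$

**Lemma 4.2.** *Let $\gamma$ be $r$-local, and let $P_k$ have the form (4.2) with $\beta\le a_k\le1$. Then*
$$\int|x-z_k|\,dP_k\le C(r+\delta_k).$$
*For a constant $\delta_0\in(0,1]$, the same bound holds for $\int|u-\eta_0(z_k)|\,dP_k$ whenever $\delta_k\le\delta_0$.*

*Proof.* Put $s=|u-\eta_0(z_k)|$ and $\bar r=r+\delta_k$. By (L1), (2.1) and (2.3),
$$\int K_k\,d\gamma\ge cr^de^{-Cm\bar r^2}.\tag{4.4}$$

Suppose $\delta_k\le\delta_0$, with $\delta_0$ small, and let $B$ be a large constant. For $s\ge B\bar r$ we have $\log K_k\le-cm\min(s^2,s)$ and $\min(s^2,s)\ge B\bar r^2/2$. The exponential in (4.4) can therefore be absorbed. Since $s\ge\sigma$, this gives
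$$dP_k/d\gamma\le Cr^{-d}e^{-cs/\sigma}\qquad\text{on }\{s\ge B\bar r\}.$$
By (L2), $\gamma\{s\le\tau\}\le C\tau^d$ for $\tau\ge r$. Summing over dyadic shells,
$$\int s\,dP_k\le B\bar r+Cr^{-d}\sigma^{d+1}\le C\bar r.$$
The first assertion now follows from (L2). It is trivial if $\delta_k>\delta_0$, because $\mathcal X$ is bounded. ∎

## 5 The exact rate of the joint posterior

Put
$$\rho=\min\{1,\ \sigma+\lambda^{1/(d+2)}\},$$
and take $n$ so large that $\lambda/2\le\lambda_n\le2\lambda$. The function $M_t$ is positive, bounded and continuous, so $n^{-1}\log M_t-mh$ has a maximizer $\gamma^t$. At this plan, $N^{-1}\sum_kP_k$ has density
$$F(x,u)=\frac1N\sum_k\frac{a_k(x)K_k(u)}{\int a_kK_k\,d\gamma^t}$$
with respect to $\gamma^t$.

The next lemma uses a first-order condition like that of Lindsay (1983) for mixture likelihoods. Its exponent $1/(d+2)$ also occurs in the $L^\infty$ transport estimate of Bouchitté et al. (2007).

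**Lemma 5.1.** *We have $h(\gamma^t)\le\lambda_n$. For $x,z\in\mathcal X$, $0<r\le\operatorname{diam}\mathcal X$ and $s=|u-\eta_0(z)|\le R$,*
$$\lambda_nF(x,u)\le C_R\{\lambda_nr^{-d}+(r+s)^2\}.\tag{5.1}$$
*If $h(\gamma^t)\le C\rho^{d+2}$, as is always the case when $\lambda\le1$, then $\gamma^t$ is $\rho$-local.*

*Proof.* Differentiate the objective along the segment from $\gamma^t$ to a plan $\gamma'$ of finite cost. This gives
$$\int(\lambda_nF-h)\,d\gamma'\le\int(\lambda_nF-h)\,d\gamma^t=\lambda_n-h(\gamma^t).$$
Let $\psi(x)=\max_u\{\lambda_nF(x,u)-h(x,u)\}$. Since $F$ is bounded and continuous, the maximizers lie in a bounded set and $\psi$ is continuous. Taking $u=\eta_0(x)$ shows that $\psi\ge0$.

Take $\gamma'$ to be the plan of a measurable selection of maximizers. We obtain
$$\int\psi\,dx+h(\gamma^t)=\lambda_n,\qquad\lambda_nF=\psi+h\ \text{ on }\operatorname{supp}\gamma^t.\tag{5.2}$$
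This proves the first assertion.

Since $F(x',u)\ge\beta F(x,u)$, we have
$$\beta\lambda_nF(x,u)\le\psi(x')+h(x',u)\qquad\text{for all }x,x',u.$$
Averaging over $|x'-z|\le r$, and using (5.2) and (2.1), proves (5.1).

Now let $(x,u)\in\operatorname{supp}\gamma^t$ and $\ell=|x-z|>Bs$, where $B$ is a large constant. Then $|u-\eta_0(x)|\ge c\ell$. By (5.2), and by (5.1) with $r=\ell/B$,
$$c\ell^2\le h(x,u)\le\lambda_nF(x,u)\le C(\lambda_nB^d\ell^{-d}+\ell^2/B^2).$$
For $B$ large this forces $\ell^{d+2}\le C\lambda$, and so $\ell\le C\rho$. This proves (L2).

Finally, if $h(\gamma^t)\le C\rho^{d+2}$, Markov's inequality gives
$$\gamma^t\{|u-\eta_0(x)|>B\rho\}\le C\rho^d/B.$$
For $B$ large, this is less than half the volume of $\{x\in\mathcal X:|x-z|\le\rho\}$. This proves (L1). ∎

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1–4 there are constants $c_1,C_1>0$, independent of $m$, $\kappa$ and $\Pi$, with the following properties.*

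*(i) For every sequence $(z_k)$, $\Pi_n(\Delta>C_1\rho)\to0$ almost surely.*

*(ii) For every constant sequence $z_k=z$, $\Pi_n(\Delta<c_1\rho)\to0$ almost surely.*

*Both probabilities decay exponentially in $n$.*

*Proof.* Apply Lemmas 3.1 and 4.1 to the numerator and denominator of (4.1). Use $\gamma^t$ as a competitor in the supremum for the denominator. By (4.3),
$$\frac1N\log\int e^{tN\Delta}d\Pi_n\le t\,e_t(\gamma^t)+o(1).\tag{5.3}$$

(i) We may assume $\lambda\le1$, since otherwise $\rho=1$. Lemmas 5.1 and 4.2 and the strong law give $e_1(\gamma^1)\le C\rho$ eventually. Apply (5.3) with $t=1$ and Markov's inequality.

(ii) Take $t=-\min(1,1/\lambda)$. By (5.3) and Markov's inequality, it suffices to show that $e_t(\gamma^t)\ge c\rho$ eventually.

We first check that $\gamma^t$ is $\rho$-local even when $\lambda>1$. The plan of the constant function $\eta_0(z)$ has $M_0=1$ and cost at most $C$. Also $|\log M_t-\log M_0|\le|t|N\operatorname{diam}\mathcal X$. Comparison with this plan therefore gives
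$$h(\gamma^t)\le C+\lambda_nN^{-1}\log M_0(\gamma^t).$$
For fixed $\gamma$ we have $EM_0(\gamma)=1$, so $\limsup N^{-1}\log M_0(\gamma)\le0$ almost surely by the Borel–Cantelli lemma. This holds simultaneously on a countable dense subset of $\Gamma$. By Lemma 4.1 it then holds uniformly on the compact set $\{h\le2\lambda\}$. Hence $h(\gamma^t)\le C$ eventually, and Lemma 5.1 applies.

Call $k$ *good* if $\delta_k\le C_2\sigma$ and $T_k\le C_2$. For a large constant $C_2$, at least $7/8$ of the indices are eventually good. Put $B_1=\max(2,C_2/\delta_0)$.

*Case 1: $\rho\le B_1\sigma$.* For good $k$ we have $\sup K_k\le C$. For large $m$ this follows from (2.1) and the first bound in (2.3). For bounded $m$ it follows from the second bound in (2.3). By (4.4), $\int K_k\,d\gamma^t\ge c\rho^d$. Thus the first marginal of $P_k$ has density at most $C\rho^{-d}$.

*Case 2: $\rho>B_1\sigma$.* Now $\lambda\ge(\rho/2)^{d+2}$, and good indices satisfy $\delta_k\le\min(\rho,\delta_0)$. By Lemma 4.2 and Markov's inequality, there is a constant $R$ for which $N^{-1}\sum_kP_k$ gives mass at least $3/4$ to $\{|u-\eta_0(z)|\le R\rho\}$. On this set, (5.1) with $r=\rho$ gives $F\le C\rho^{-d}$.

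In either case, for every $\epsilon>0$,
$$N^{-1}\sum_kP_k(|x-z|\le\epsilon\rho)\le\tfrac14+C\epsilon^d.$$
Taking $\epsilon$ to be a small constant yields $e_t(\gamma^t)\ge c\rho$. ∎

Now let $m\to\infty$ with $\kappa=\kappa_m$. The joint posterior is consistent for every covariate sequence if and only if $\kappa_m=o(m)$. It attains the rate $m^{-1/2}$ for every sequence if and only if $\kappa_m=O(m^{-d/2})$. In particular, this rate is already lost at some values of $N$ much smaller than $n$.

The loss is entirely due to feedback. The cut posterior draws $\eta$ from the law proportional to $R_n\Pi$, and then draws $\tilde x$ given $\eta$ as in (2.2).

**Corollary 1.** *Under Assumptions 1–4, for every $\kappa$ and $(z_k)$, the cut posterior probability of $\{\Delta>Cm^{-1/2}\}$ tends to zero almost surely.*

*Proof.* Lemma 3.1(b) with $G_n=0$ shows that $\gamma_\eta\to\gamma_0$ in probability. The plan $\gamma_0$ is $\sigma$-local. By (4.3) and Lemmas 4.1 and 4.2, eventually $M_1/M_0\le e^{CN\sigma}$ on a neighbourhood of $\gamma_0$. At $\gamma_\eta$ this ratio is the conditional mean of $e^{N\Delta}$ given $\eta$. Apply Markov's inequality. ∎

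## 6 The optimal transport limit

**Assumption 5.** The empirical distribution of $z_1,\ldots,z_N$ converges weakly to a law $\mu$.

We describe the reconstruction by $\hat\xi=N^{-1}\sum_k\delta_{(z_k,\tilde x_k)}$, the empirical law of the pairs of true and reconstructed covariates.

To cover Section 7 as well, write $w_k=(w_{k1},\ldots,w_{km})$ and allow the following priors in (2.2). Given $\eta$, the $\tilde x_k$ are independent, with normalized densities proportional to $a(x,\eta(x);w_k)$. The measurable weight $a$ lies between two positive numbers. For each $\gamma$, we require $a(\cdot,\cdot\,;w)$ to be continuous $\gamma$-almost everywhere, for almost every $w$.

With $f_u(w)=\prod_jf_u(w_j)$, put
$$L(\gamma;w)=\frac{\int a\,f_u(w)\,d\gamma}{\int a\,d\gamma},\qquad P(dx,du\mid\gamma,w)\propto a\,f_u(w)\,\gamma(dx,du).$$
Draw $z\sim\mu$, then $w\sim f_{\eta_0(z)}$, and then $(x,u)\sim P(\cdot\mid\gamma,w)$. Let $\xi_\gamma$ be the law of $(z,x)$, and put $\Phi(\gamma)=E\log L(\gamma;w)$. Let $\mathcal M$ be the set of maximizers of $\lambda\Phi-h$.

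**Lemma 6.1.** *Under Assumptions 1–3 and 5, $\Phi$ is continuous. For every weakly open $U\supset\{\xi_\gamma:\gamma\in\mathcal M\}$, $\Pi_n(\hat\xi\in U)\to1$ almost surely.*

*Proof.* We use the argument of Wald (1949). Fix $\gamma$. For almost every $w$, $L(\cdot\,;w)$ is continuous at $\gamma$. On a small neighbourhood of $\gamma$, $|\log L|$ is bounded by a multiple of $1+|\bar w|+\Lambda^*(\bar w)$. Hence $\Phi$ is continuous.

Apply the strong law to the supremum and infimum of $\log L(\cdot\,;w_k)$ over such neighbourhoods, taken from a countable base. Their expectations are continuous in $z_k$, so Assumption 5 identifies the limits. Shrinking the neighbourhoods shows that, almost surely,
$$N^{-1}\sum_k\log L(\gamma_n;w_k)\to\Phi(\gamma)\quad\text{whenever }\gamma_n\to\gamma.$$
Thus $G_n=n^{-1}\sum_k\log L(\cdot\,;w_k)$ is regular and converges to $\kappa\Phi$. By Lemma 3.1(b), the posterior of $\gamma_\eta$ concentrates near the compact set $\mathcal M$.

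For continuous $\chi$ on $\mathcal X^2$, the same argument gives
$$N^{-1}\sum_k\int\chi(z_k,x)\,P(dx,du\mid\gamma_n,w_k)\to\int\chi\,d\xi_\gamma .$$
At $\gamma_n=\gamma_\eta$, the left side is the conditional mean of $\int\chi\,d\hat\xi$ given $\eta$. The conditional variance is $O(1/N)$, by independence. A countable dense family of functions $\chi$ completes the proof. ∎

Now take $a=\pi(x)$, a positive Lipschitz density. Write $\pi\gamma$ for the probability measure $\pi(x)\gamma(dx,du)$, and $\nu_\gamma$ for its second marginal. Let $\nu_*$ be the law of $\eta_0(z)$ under $\mu$. For $\lambda_*\in(0,\infty]$, with the convention $\infty\cdot0=0$, define
$$J(\gamma)=h(\gamma)+\lambda_*\,\mathrm{KL}(\nu_*\|\nu_\gamma).\tag{6.1}$$
For a minimizer $\gamma$ of $J$, draw $z\sim\mu$ and then draw $x$ from $\pi\gamma$ conditioned on $u=\eta_0(z)$. Let $\Xi$ be the set of the resulting laws of $(z,x)$.

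**Theorem 2.** *Let Assumptions 1–3 and 5 hold. Let $q_N=\pi^{\otimes N}$ and $\kappa_m/m\to\lambda_*\in(0,\infty]$.*

*(i) For every weakly open $U\supset\Xi$ and all large $m$, $\Pi_n(\hat\xi\in U)\to1$ almost surely.*

*(ii) If $\mu=\pi$, then $\Xi$ contains only the law of $(z,z)$, and the posterior is consistent. If $\mu\ne\pi$, there is $\epsilon>0$ such that, for all large $m$, $\Pi_n(\Delta<\epsilon)\to0$ almost surely.*

*(iii) Suppose that $p=d$, $g=\pi$ and $\mu$ is absolutely continuous. Then $\Xi$ contains a single law, that of $(z,S(z))$, where*
$$\nabla\Lambda\big(\eta_0(S(z))\big)=\nabla\varphi(\eta_0(z))$$
*for a convex function $\varphi$. If $\lambda_*=\infty$, then $S$ carries $\mu$ to $\pi$.*

*Proof.* (i) Let $H_m(\gamma)$ be the Kullback–Leibler divergence of the mixture $\int f_u(w)\,\nu_*(du)$ relative to $\int f_u(w)\,\nu_\gamma(du)$. It differs from $-\Phi(\gamma)$ by a constant. By data processing, $H_m(\gamma)\le\mathrm{KL}(\nu_*\|\nu_\gamma)$. Any $\gamma_m\in\mathcal M$ therefore satisfies
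$$h(\gamma_m)+\frac{\kappa_m}mH_m(\gamma_m)\le h(\gamma')+\frac{\kappa_m}m\mathrm{KL}(\nu_*\|\nu_{\gamma'})\quad\text{for all }\gamma'.\tag{6.2}$$
Taking $\gamma'=dx\otimes\nu_*$ shows that $(\gamma_m)$ is tight and that $H_m(\gamma_m)$ is bounded. It also shows that $H_m(\gamma_m)\to0$ if $\lambda_*=\infty$.

Let $Q_m$ be the law of $(z,w,x,u)$ that defines $\xi_{\gamma_m}$. Let $Q_m'$ be the law obtained by drawing $(x,u)\sim\pi\gamma_m$ and then $w\sim f_u$. The two have the same conditional law of $(x,u)$ given $w$. Hence their divergence, as laws of $(w,x,u)$, is $H_m(\gamma_m)$. For any event $E$ concerning these variables,
$$Q_m(E)\le\frac{H_m(\gamma_m)+\log2}{\log\{1/Q'_m(E)\}}.$$

Under $Q'_m$, the variable $u$ is tight and $\bar w-\nabla\Lambda(u)\to0$ in probability. The inequality transfers both facts to $Q_m$. Under $Q_m$ we also have $\bar w-\nabla\Lambda(\eta_0(z))\to0$ in probability.

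Pass to a subsequence along which $\gamma_m\to\gamma$ and the law of $(z,x,u)$ converges to $Q$. Since $\nabla\Lambda$ is injective, $u=\eta_0(z)$ under $Q$. Let $\bar Q$ be the law of $(x,u)$ under $Q$. Its second marginal is $\nu_*$, and by lower semicontinuity
$$\mathrm{KL}(\bar Q\|\pi\gamma)\le\liminf H_m(\gamma_m).$$
Thus (6.2) gives $h(\gamma)+\lambda_*\mathrm{KL}(\bar Q\|\pi\gamma)\le\inf J$.

By the chain rule, $\mathrm{KL}(\bar Q\|\pi\gamma)\ge\mathrm{KL}(\nu_*\|\nu_\gamma)$, with equality only if the conditional laws of $x$ given $u$ agree. So $\gamma$ minimizes $J$, and these conditional laws do agree. Every limit point of the $\xi_{\gamma_m}$ therefore lies in $\Xi$. Lemma 6.1 gives (i).

(ii) If $\mu=\pi$, then $J(\gamma_0)=0$ and $\gamma_0$ is the only minimizer.

For the converse, note that the limit points in (i) form a compact set. It suffices to show that $\mu=\pi$ whenever some minimizer $\gamma$ yields the law of $(z,z)$. If $\lambda_*=\infty$, then $\nu_\gamma=\nu_*$, so $x\sim\pi$ and the claim follows.

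Let $\lambda_*<\infty$. On $\{d\nu_*/d\nu_\gamma>0\}$ we have $u=\eta_0(x)$, $\gamma$-almost everywhere. Replacing $\gamma$ by $\gamma_0$ can only add mass to $\nu_\gamma$ on this set, so it does not increase the divergence in (6.1). Hence $\gamma=\gamma_0$, and $\varrho=d\mu/d\pi$ exists.

Take disjoint small balls $O,O'$ about Lebesgue points $x,x'$ of $\varrho$. In $\pi\gamma_0$, select a small mass distributed as $\pi(\cdot\mid O)$, and replace its $u$-value by the image under $\eta_0$ of a draw from $\pi(\cdot\mid O')$. Per unit mass moved, the divergence changes to first order by $\mu(O)/\pi(O)-\mu(O')/\pi(O')$. Using minimality and shrinking the balls gives
$$\lambda_*\{\varrho(x')-\varrho(x)\}\le C|x-x'|^2.$$
Sum this inequality along increasingly fine chains of Lebesgue points. It follows that $\varrho$ is constant, so $\mu=\pi$.

(iii) We use two standard facts. An optimal coupling of finite cost, for a continuous nonnegative cost function, has cyclically monotone support: permuting the second coordinates of finitely many support points cannot lower their total cost (Gangbo and McCann, 1996). For the cost $-\langle b,u\rangle$, such a set lies in the subdifferential of a closed convex function (Rockafellar, 1970).

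If $\gamma$ minimizes $J$, then $\pi\gamma$ is an optimal coupling of its marginals for the cost $D(\eta_0(x),u)$. Up to terms involving only one variable, this cost is $-\langle b(x),u\rangle$, where $b=\nabla\Lambda\circ\eta_0$. Thus $b(x)\in\partial\varphi(u)$ and $u\in\partial\varphi^*(b(x))$ on the support, for a convex $\varphi$ with conjugate $\varphi^*$.

Subdifferentials contain at most one point outside a Lebesgue null set, and $b$ is bi-Lipschitz. So every minimizer is carried by the graph of a function of $x$. The average of two minimizers is a minimizer, because $J$ is convex. Hence the minimizer is unique. Finally, $\nu_*$ is absolutely continuous, so $b(x)=\nabla\varphi(u)$ for $\nu_*$-almost every $u$. When $\lambda_*=\infty$, we have already seen that $x\sim\pi$. ∎

For Gaussian responses and $\lambda_*=\infty$, part (iii) says that $\eta_0\circ S\circ\eta_0^{-1}$ is the Brenier map between the images of $\mu$ and $\pi$ under $\eta_0$. For $d=1$, $\lambda_*=\infty$ and any of our response families, $S$ sends each quantile of $\mu$ to the same quantile of $\pi$. The reconstruction then keeps the ranks of the true covariates and takes their values from the prior.

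## 7 Consistency under a data-dependent prior

Let the responses be $N(\eta(x),I_p)$, with $m\ge2$. For a block $w$ of responses and a constant $c_0\ge1$, put
$$\hat s^2=\frac{\sum_j|w_j-\bar w|^2}{p(m-1)},\qquad W=\{u:|u-\bar w|\le c_0\hat s\sigma\}.$$
Chatterjee and Bhattacharya (2020) take the covariate to be uniform on $\{x:\eta(x)\in W\}$. This set can be empty, so we add a floor $\omega>0$ and use the weight
$$a(x,u;w)=1_W(u)+\omega.\tag{7.1}$$
Their prior is the limit as $\omega\to0$, whenever it is defined. Lemma 6.1 applies because the radius of $W$ has a continuous distribution, independent of its centre.

The useful feature of their prior is its normalization. Multiplying the distribution of $\eta(x)$ by a constant on $W$ leaves the marginal likelihood of $w$ unchanged. The posterior therefore gains little by moving mass over distances much larger than $\sigma$.

**Theorem 3.** *Let the responses be Gaussian, and let Assumptions 2, 3 and 5 hold. For every $m\ge2$, $\kappa$ and $\mu$, there is $\omega_0>0$ such that, under the prior (7.1) with $\omega<\omega_0$,*
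$$\Pi_n\left(\Delta>C\left\{m^{-1/2}+\left(\frac{\kappa}{m^{3/2}}\right)^{1/(d+3)}\right\}\right)\to0\quad\text{almost surely}.$$
*In particular, with such floors the posterior is consistent for every $\mu$ if $\kappa_m=o(m^{3/2})$.*

*Proof.* Put $r=\sigma+(\lambda\sigma)^{1/(d+3)}$. We may assume $r\le1$. We show that every $\gamma\in\mathcal M$ is $r$-local.

*Step 1: removing the floor.* Replace $f_u(w)$ by $\exp(-m|u-\bar w|^2/2)$, which changes $\Phi$ by a constant. Write $L_\omega$ and $\Phi_\omega$ to show the floor. Let $\Gamma_+$ consist of the plans of finite cost whose second marginal charges every ball. On $\Gamma_+$ the quantities $L_0$ and $\Phi_0$ are defined, and
$$-c_0^2\hat s^2/2\le\log L_0\le0.\tag{7.2}$$

The likelihood is larger everywhere on $W$ than outside it. Hence $L_\omega\uparrow L_0$ and $\Phi_\omega\uparrow\Phi_0$ on $\Gamma_+$ as $\omega\downarrow0$. Put $V_\omega=\sup_{\Gamma_+}(\lambda\Phi_\omega-h)$. Then $V_\omega\uparrow V_0\le0$. Choose $\omega_0$ so that $V_0-V_{\omega_0}\le r^{d+2}$.

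Mixing a plan of finite cost with a small multiple of $dx\otimes N(0,I_p)$ puts it in $\Gamma_+$, and changes $\Phi_\omega$ and $h$ arbitrarily little. So for $\gamma\in\mathcal M$ there is $\bar\gamma\in\Gamma_+$ with
$$\bar\gamma\ge\gamma/2,\qquad\lambda\Phi_0(\bar\gamma)-h(\bar\gamma)\ge V_0-2r^{d+2}.\tag{7.3}$$

*Step 2: reweighting on cubes.* Partition $\mathbb R^p$ into a grid of cubes of diameter $r$. Under a uniformly random shift of the grid, $W$ meets more than one cube with probability at most $C\hat s\sigma/r$. Fix a shift for which
$$E\big[\hat s^2\,1\{W\text{ meets more than one cube}\}\big]\le C\sigma/r.$$
Let $\nu$ be the second marginal of $\bar\gamma$. Suppose that the second marginal of $\gamma'\in\Gamma_+$ is a positive multiple of $\nu$ on each cube. Then $L_0$ is unchanged whenever $W$ lies in one cube. By (7.2),
$$|\Phi_0(\gamma')-\Phi_0(\bar\gamma)|\le C\sigma/r.\tag{7.4}$$

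*Step 3: proof of (L1).* Let $\theta=\bar\gamma\{|u-\eta_0(x)|>Br\}$, with $B\ge1$. For each point in this set, redraw $u$ from $\nu$ conditioned on the cube containing $\eta_0(x)$. This lowers the cost by at least $(cB^2-C)r^2\theta$.

Let $\tau_Q$ be the measure removed from $\nu$ in a cube $Q$, and let $|\tau_Q|$ be its mass. On $Q$, the new marginal differs from a nonnegative multiple of $\nu$ by
$$|\tau_Q|\,\nu(\cdot\mid Q)-\tau_Q.$$
This difference has total mass zero. It can be cancelled by moving mass at most $|\tau_Q|$ within $Q$. Altogether, mass at most $\theta$ moves by at most $r$, starting from points where $|u-\eta_0(x)|\le Br$. This costs at most $CBr^2\theta$.

Let $\gamma'$ be the average of the resulting plan and $\bar\gamma$. It satisfies (7.4), and for $B$ large,
$$h(\bar\gamma)-h(\gamma')\ge cB^2r^2\theta.$$
Since $\lambda\Phi_0(\gamma')-h(\gamma')\le V_0$, (7.3) and (7.4) give
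$$cB^2r^2\theta\le2r^{d+2}+C\lambda\sigma/r\le Cr^{d+2}.$$
Hence $\gamma\{|u-\eta_0(x)|>Br\}\le Cr^d/B^2$. For $B$ large this gives (L1), as in Lemma 5.1.

*Step 4: proof of (L2).* The function $\Phi_\omega$ depends only on the second marginal. So $\gamma$ minimizes $h$ among couplings of its marginals, and its support is cyclically monotone.

Let $(x,u)\in\operatorname{supp}\gamma$, $\ell=|x-z|$ and $s=|u-\eta_0(z)|$. Divide the segment from $x$ to $z$ into $I\le1+\ell/r$ steps of length at most $r$, ending at $z^1,\ldots,z^I=z$. By (L1), there are support points $(x^j,u^j)$ with $|x^j-z^j|\le r$ and $|u^j-\eta_0(z^j)|\le Cr$. Cyclical monotonicity gives
$$h(x,u)\le h(x,u^1)+\sum_{j<I}h(x^j,u^{j+1})+h(x^I,u)\le C(Ir^2+s^2).$$
Also $\ell^2\le C\{h(x,u)+s^2\}$. Thus $\ell^2\le C(\ell r+r^2+s^2)$, which is (L2).

*Step 5: the error.* The law $P(\cdot\mid\gamma,w)$ is a mixture of two laws. The first is carried by $\{u\in W\}$, where (L2) applies. The second is covered by Lemma 4.2. Its mean error is therefore at most
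$$C\big(r+|\bar w-\eta_0(z)|+\hat s\sigma\big).$$
Taking expectations gives $\int|x-z|\,d\xi_\gamma\le Cr$. Lemma 6.1 completes the proof. ∎

## 8 Discussion of the applicability of the results

### 8.1 An explicitly solvable example

Take Gaussian responses with $\mathcal X=[0,1]$, $\eta_0(x)=x$ and $g=\pi=1$. Suppose that the climate was constant, with $z_k=1/2$.

The divergence in (6.1) is then $-\log\nu_\gamma\{1/2\}$. The cheapest way to create an atom of mass $2r$ is to flatten $\eta$ on $[1/2-r,1/2+r]$. This gives
$$J=r^3/3-\lambda_*\log(2r),$$
which is minimized at $r=\min(\lambda_*^{1/3},1/2)$. By Theorem 2(i), the reconstructed climates are asymptotically uniform on this interval.

For $\lambda_*=10^{-3}$, a constant climate is reconstructed as varying over one fifth of its possible range. For $\lambda_*\ge1/8$, the reconstructed values follow the prior.

### 8.2 Simultaneous limits

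So far the limits have been taken in the order used by Chatterjee and Bhattacharya (2020). The rate persists when $m$ grows as a small power of $n$.

**Theorem 4.** *Let Assumptions 2–4 hold, with Gaussian responses, $\mathcal X=[0,1]^d$ and $g$ Lipschitz. Suppose that $\Pi$ is centred and that, for some integers $a_0,j\ge1$,*
$$-\log\Pi(\|\eta-\zeta\|_\infty\le\epsilon)\le a_0(\|\zeta\|^2_{C^j}+\epsilon^{-a_0})\tag{8.1}$$
*for all smooth $\zeta$ and $0<\epsilon<1$. Then there is $\alpha>0$ such that statements (i) and (ii) of Theorem 1 hold in probability, with $\lambda=N/(nm)$, whenever $m\le n^\alpha$ and $n^{1-\alpha}\le N\le nm$.*

Condition (8.1) holds for Matérn processes, by the small ball estimate and the description of the reproducing kernel Hilbert space in van der Vaart and van Zanten (2011). The proof of Theorem 4 is in the Appendix.

## 9 Conclusion

Consistency for a single unobserved covariate does not carry over to the joint reconstruction of many. Under Assumption 4, feedback adds a worst-case error of exact order $(N/nm)^{1/(d+2)}$, whatever Gaussian process is used. Under independent priors, the limiting distortion solves a transport problem. Cutting the feedback removes this error, and the prior of Chatterjee and Bhattacharya reduces it while keeping the joint update.

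Some questions remain open. Theorem 3 is only an upper bound, for Gaussian responses, and it does not quantify the floor. Theorems 2 and 3 are proved only for iterated limits. Assumption 4 excludes Dirichlet process priors on the covariate distribution, and random walks whose steps shrink with $N$. We make no claim about those priors.

## Appendix

Let $\mathbb H_1$ be the unit ball of the reproducing kernel Hilbert space of $\Pi$, and let $\mathbb B$ be the unit ball of the supremum norm. Let $\bar\eta$ be the prior mean and $\Psi(\epsilon)=-\log\Pi(\bar\eta+\epsilon\mathbb B)$. We use two published facts about the sieve $\mathcal G=\bar\eta+\epsilon\mathbb B+M\mathbb H_1$.

- **(G1)** If $M^2\ge8\Psi(\epsilon)$, then $\Pi(\mathcal G^c)\le e^{-M^2/8}$. This follows from the inequality of Borell (1975).
- **(G2)** For every $\tau>0$, $\mathcal G$ is covered by at most $\exp\{\tau^2M^2/2+\Psi(\tau\epsilon)\}$ balls of radius $3\epsilon$. This is the entropy bound of Kuelbs and Li (1993), applied to $\tau M\mathbb H_1$ at radius $2\tau\epsilon$.

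### A.1 Proof of Lemma 3.1

*A majorant for the likelihood.* Let $l_i(u)$ be the log likelihood ratio at training site $i$, and let $v_i=\eta_0(x_i)$. Define $T'_i$ from $\bar y_i$ as $T_k$ was defined from $\bar w_k$. The function $l_i$ is concave, $l_i(v_i)=0$, and $l_i\le CmT'_i$.

Let $u^R$ be the projection of $u$ on the ball of radius $R>2$ about $v_i$, and put
$$l_i^+(u)=l_i(u^R)+CmT'_i\min\{1,(|u-v_i|-R+1)_+\}.$$
Then $l_i\le l_i^+$. Indeed, outside the ball, either $l_i(u^R)>0$, or concavity gives $l_i(u)\le l_i(u^R)$. Both $|l_i^+|$ and the Lipschitz constant of $l_i^+$ are at most $C_RmT'_i$. Given $B$, (2.1) shows that for $R$ large,
$$El_i^+(\eta(x_i))\le-mh_B(\gamma_\eta),\qquad\text{where }h_B(\gamma)=\int\min(h,B)\,d\gamma.$$

Take $M^2=8Ln$, with $\epsilon$ and $L$ fixed. By (G2), $\mathcal G$ is covered by $e^{o(n)}$ balls of radius $3\epsilon$. At their centres, apply Hoeffding's inequality to the terms $l_i^+1\{T'_i\le T\}$, followed by the Borel–Cantelli lemma. The omitted terms contribute at most $C_Rm/T$, and moving from a centre contributes at most $C_Rm\epsilon$, by the strong law. Thus, for $T$ large and $\epsilon$ small, eventually
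$$n^{-1}\log R_n(\eta)\le-mh_B(\gamma_\eta)+1/B\qquad\text{for all }\eta\in\mathcal G.$$

Outside $\mathcal G$, use (G1) and the eventual bound $R_n\le e^{Cmn}$, with $L$ large. It follows that, for every $B$, the left side of (3.1) is eventually at most
$$\sup_\gamma\{G_n(\gamma)-mh_B(\gamma)\}+2/B.\tag{A.1}$$
We may take $B$ and $L$ to be integers, so the exceptional null set does not depend on $(G_n)$.

*Upper bound.* Let $V_n$ be the supremum in (3.1). Suppose the left side exceeds $V_n+2\epsilon$ infinitely often. By (A.1), there are $n_j,B_j\to\infty$ and plans $\gamma_j$ with
$$G_{n_j}(\gamma_j)-mh_{B_j}(\gamma_j)\ge V_{n_j}+\epsilon.$$
The numbers $h_{B_j}(\gamma_j)$ are bounded, so $(\gamma_j)$ is tight. Along a subsequence, $\gamma_j\to\gamma$ and $h(\gamma)\le\liminf h_{B_j}(\gamma_j)$. Regularity then gives $G_{n_j}(\gamma)-mh(\gamma)>V_{n_j}$ eventually, a contradiction.

*Lower bound.* Near-maximizers of $G_n-mh$ have bounded cost. So every subsequence has a further subsequence along which $V_n\le G_n(\gamma)-mh(\gamma)+o(1)$ for a single plan $\gamma$.

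There is a continuous $\zeta$ with $\gamma_\zeta$ arbitrarily close to $\gamma$ and $h(\gamma_\zeta)\le h(\gamma)+\epsilon$. To construct it, first return the mass with large $|u|$ to the graph of $\eta_0$, which lowers the cost. Next round $u$ to finitely many values, and divide small cells of $\mathcal X$ among these values in the correct proportions. Finally, approximate the resulting step function in $L^1$ by a continuous function with the same bound. We may take $\zeta$ in a fixed countable dense set.

On a sufficiently small uniform ball about $\zeta$, regularity, the strong law at $\zeta$ and the Lipschitz bound on $l_i$ give, eventually,
$$n^{-1}\log R_n(\eta)+G_n(\gamma_\eta)\ge G_n(\gamma)-mh(\gamma)-3m\epsilon.$$
This ball has positive prior mass. Since $\epsilon$ is arbitrary, (a) follows.

*Part (b).* The set $\mathcal M$ is nonempty and compact because $G-mh$ has compact superlevel sets. Let $H(\gamma)=-(\epsilon-\operatorname{dist}(\gamma,\mathcal M))_+$, and apply (a) to $G_n+H$ and to $G_n$. By regularity and compactness, the two suprema converge to $\max(G+H-mh)$ and $\max(G-mh)$. The first is strictly smaller. Hence the mean of $e^{nH(\gamma_\eta)}$ tends to zero. This mean bounds the probability that $\operatorname{dist}(\gamma_\eta,\mathcal M)\ge\epsilon$. ∎

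### A.2 Proof of Theorem 4

For $\lambda\le1$, the proof of Theorem 1 uses limits in two places. The first concerns averages of $\delta_k/\sigma$ and $T_k$, for which Chebyshev's inequality now suffices. The second is (3.1) for $G_n=n^{-1}\log M_t$ with $t\in\{-1,0,1\}$, where we need an error $o(N\rho/n)$. Since $N\rho/n\ge n^{-3\alpha/2}$, it suffices to obtain the error $O(n^{-2\alpha}\log^2n)$.

All statements below hold with probability tending to one, for $\alpha$ small enough. Put $\epsilon=n^{-4\alpha}$. Let $\mathcal U$ be the ball of radius $\log n$ about the origin. It contains $\eta_0(\mathcal X)$ and all the site means. Projecting $u$ on $\mathcal U$ decreases no likelihood factor and does not increase $h$. On $2\mathcal U$, the functions $h$, $l_i/m$ and $(\log K_k)/m$ and their Lipschitz constants are bounded by $C\log^2n$.

*Upper bound.* Take $M^2=n^{1+3\alpha}$. We have $R_nM_t\le e^{C(n+N)}$ and $nV_n\ge-CNm$, so the complement of $\mathcal G$ is negligible by (G1). By (G2) with $\tau=n^{-b}$ and $b=1/(4a_0)$, the sieve is covered by $\exp(n^{1-b})$ balls of radius $3\epsilon$.

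At each centre, projected on $\mathcal U$, $n^{-1}\log R_n$ is an average of independent sub-Gaussian variables with scale $Cm\log^2n$. Its mean is $-mh$. A union bound makes the deviations uniformly $O(mn^{-b/2}\log^2n)$. Moving from a centre adds $O(m\epsilon\log^2n)$. Both errors are small enough.

*Lower bound.* Condition on the $w_{kj}$, and take a maximizer $\gamma^t$ carried by $\mathcal X\times\mathcal U$. Divide $\mathcal X$ into cubes $Q$ of side comparable to $\epsilon$. Divide $\mathcal U$ into $I\le(C\epsilon^{-1}\log n)^p$ cells $E$ of diameter at most $\epsilon$. Slice each $Q$ into $I$ parallel slabs, with volumes
$$(1-\epsilon)\gamma^t(Q\times E)+\epsilon\operatorname{Leb}(Q)/I.$$
Choose a smooth $\mathcal U$-valued function $\zeta$ that equals a point of the corresponding cell on all but a fraction $\epsilon$ of each slab. This can be done with $\|\zeta\|_{C^j}$ bounded by a fixed power of $1/\epsilon$. By (8.1), the ball $\{\|\eta-\zeta\|_\infty\le\epsilon\}$ then has prior mass at least $e^{-\sqrt n}$.

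For $\eta$ in this ball, comparison cell by cell gives
$$M_t(\gamma_\eta)\ge(1-\epsilon)^{2N}e^{-CNm\epsilon\log^2n}M_t(\gamma^t),\qquad h(\gamma_\zeta)\le h(\gamma^t)+C\epsilon\log^2n.$$
The function $\zeta$ does not depend on the training data. Chebyshev's inequality and the Lipschitz bound therefore give
$$n^{-1}\log R_n(\eta)\ge-mh(\gamma_\zeta)-n^{-1/3}-Cm\epsilon\log^2n.$$
The total error is $O(n^{-2\alpha}\log^2n)$, as required. ∎
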